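# A SHORT PROOF OF THE QUADRATIC CONVERGENCE OF POLICY ITERATION IN STRONGLY CONCAVE GROWTH MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santos and Rust [*SIAM J. Control Optim.*, 42 (2004), pp. 2094–2115] proved that policy iteration with piecewise linear interpolation converges quadratically in optimal growth models with convex constraints and a strongly concave return function, provided that the discretized value function is concave and the optimal actions avoid the grid. This paper derives their theorem from one elementary inequality for the loss incurred by a greedy action. The proof uses no derivatives of the objective and no stability estimate for its maximizers. It dispenses with the condition on the optimal actions, and it gives the quadratic bound at every iteration. The constant is explicit, and it is attained at the first iteration in a one-dimensional example. If concavity of the discretized value function is also dropped, the same bound holds after finitely many iterations.

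**Key words.** policy iteration, quadratic and superlinear convergence, piecewise linear interpolation, strong concavity

**AMS subject classifications.** 49M15, 65K05, 90C39, 90C40

## 1. Introduction

Our purpose is to give a short explanation of the speed of *policy iteration*, the algorithm of Bellman (1957) and Howard (1960) for discounted dynamic programming. The usual explanation, developed by Puterman and Brumelle (1979), identifies the algorithm with Newton's method. Quadratic convergence then follows if the transition operator of the maximizing policy is a Lipschitz function of the trial value function. The difficulty lies in checking this condition.

Santos and Rust (2004) checked it for optimal growth models discretized by piecewise linear interpolation on a grid of size $h$. They assume convex constraints and a return function that is strongly concave in the action, with modulus $\eta$. Let $\beta$ be the discount factor, $V^h$ the solution of the discretized Bellman equation, and $V_n$ the $n$th iterate. Their main result (their Theorem 5.9) states that if $V^h$ is concave in the endogenous state, and no optimal action at a node is a grid point, then there are constants $\widehat L$ and $\widehat N$ such that

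$$
\|V^h-V_{n+1}\|\le \frac{\beta\widehat L}{1-\beta}\,\|V^h-V_n\|^2\qquad\text{for all } n\ge \widehat N. \tag{1.1}
$$

Their argument gives a constant $\widehat L$ of order $h^{-2}$.

We prove (1.1) without estimating how the policy depends on the value function. The chosen action maximizes an objective that differs from the true one by a function with Lipschitz constant $M$, where $M$ is proportional to the current error. Hence the true objective cannot rise faster than $M$ as one moves away from that action. Being strongly concave, it can rise by at most $M^2/(2\eta)$ in all. Discounting multiplies this loss by at most $1/(1-\beta)$, and (1.1) follows.

This argument gives $\widehat N=0$ and allows the optimal actions to lie anywhere. Applied on a single simplex, it also gives (1.1) for large $n$ with no concavity hypothesis on $V^h$. The convexity of the constraints and the strong concavity of the return function are kept in both results.

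Section 2 discusses earlier work. Sections 3 and 4 set out the model and the algorithm. Section 5 proves the main theorem and then recovers the other convergence theorems of Santos and Rust. Section 6 contains an example, and section 7 concludes. The only outside result used in the proofs is the contraction mapping theorem.

## 2. Background

The original proof of (1.1) has three parts. First, directional derivatives of the objective are compared and integrated along a segment, to show that the maximizer moves at a Lipschitz rate. The hypothesis on grid points and the threshold $\widehat N$ enter here. Second, this estimate is transferred to the transition operators. Third, it is inserted in the Newton form of the iteration, with supports in place of derivatives.

Much of the later work keeps the Newton viewpoint. Bokanowski, Maroso, and Zidani (2009) obtain superlinear convergence for compact control sets, and Gargiani et al. (2022) treat finite action sets by semismooth Newton theory. Cho and Kim (2026, Proposition 5.3) prove a quadratic bound at every iteration, with a constant of order $h^{-2}$, for a semidiscrete Hamilton–Jacobi–Bellman equation. They assume that the optimizing control is unique and is a globally Lipschitz function of the state and the gradient.

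It is also known that curvature makes the loss of a greedy policy quadratic in the error of the value function; see Duan and Wainwright (2024). The closest result to ours is Proposition 3.1 of Wang, Blanchet, and Glynn (2026), obtained in a statistical setting. They assume that the objective falls at a given rate away from its maximizers, bound the distance from the greedy action to those maximizers, and substitute this distance into a bound on the loss. Distance estimates of this type are standard in perturbation theory (Bonnans and Shapiro (2000)). After deriving quadratic growth from strong concavity, one could use their proposition in place of our Proposition 5.1 to obtain Theorem 5.2 with a constant four times as large. We bypass both the growth estimate and the distance estimate.

Our ingredients are classical. Proposition 5.1 is a derivative-free form of the inequality of Polyak (1963), which bounds the optimality gap of a strongly convex function by its squared gradient. The residual bound (4.3) is a standard property of contractions (cf. Denardo (1967)). The device of discarding inactive pieces near the solution, used in Theorem 5.5, is familiar from Newton's method for piecewise smooth equations (Kojima and Shindo (1986)). What we contribute is their combination into a direct proof of (1.1), and the weaker hypotheses that result.

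## 3. The growth model

Let the endogenous state $k$ and the exogenous state $z$ range over compact convex polyhedra $K\subset\mathbb R^\ell$ and $Z\subset\mathbb R^m$. Passing to its affine hull, we may suppose that $K$ has nonempty interior. The action is next period's endogenous state, and Bellman's equation reads

$$
V(k,z)=\max_{a\in A(k,z)}\Big\{v(k,a,z)+\beta\int_Z V(a,z')\,Q(dz',z)\Big\}. \tag{3.1}
$$

Throughout the paper $0<\beta<1$, $Q$ is a transition probability, each feasible set $A(k,z)\subset K$ is nonempty and compact, and $v(k,\cdot,z)$ is continuous on it. We write $|\cdot|$ for the Euclidean norm. The next two conditions are imposed only where stated.

*Assumption 1.* Every set $A(k,z)$ is convex.

*Assumption 2.* There is $\eta>0$ such that $a\mapsto v(k,a,z)+\frac{\eta}{2}|a|^2$ is concave on $A(k,z)$ for all $(k,z)$.

These follow from the two assumptions of Santos and Rust, who require convexity and concavity jointly in $(k,a)$.

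## 4. Policy iteration under piecewise linear interpolation

### 4.1. The algorithm

Fix finite triangulations of $K$ and $Z$, with vertices $\{k^j\}$ and $\{z^i\}$, and let $h$ be the largest diameter of a simplex. As usual, simplices meet in common faces, so that interpolation is well defined. Let $\lambda_j(k)$ and $\varphi_i(z)$ be the barycentric weights. They are continuous, nonnegative, and affine on each simplex, and each family sums to one. The space $\mathcal V^h$ consists of the functions

$$
V(k,z)=\sum_{j,i}\lambda_j(k)\,\varphi_i(z)\,V(k^j,z^i).
$$

Such a function is determined by its values at the *nodes* $x=(k^j,z^i)$. Its norm $\|V\|=\max_x|V(x)|$ is also its supremum norm.

Put $\rho(a,b)=\sum_j|\lambda_j(a)-\lambda_j(b)|$. Then, for $V\in\mathcal V^h$,

$$
|V(a,z)-V(b,z)|\le\|V\|\,\rho(a,b),\qquad \rho(a,b)\le\min\Big\{2,\ \frac{\kappa}{h}|a-b|\Big\}, \tag{4.1}
$$

where $\kappa$ is the least constant for which the last inequality holds on $K\times K$. We have $\kappa\le(\ell+1)h/h_0$, where $h_0$ is the smallest altitude of a simplex in $K$. Indeed, on each simplex only $\ell+1$ weights are nonzero, and each has slope at most $1/h_0$. A general segment $[a,b]$ splits into finitely many pieces, each lying in one simplex. For $\ell=1$ and a uniform grid of step $h$, we get $\kappa=2$.

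For a node $x=(k^j,z^i)$, let $A_x=A(k^j,z^i)$ and

$$
F_x(a;V)=v(k^j,a,z^i)+\beta\int_Z V(a,z')\,Q(dz',z^i).
$$

A *policy* $g$ selects an action $g(x)\in A_x$ at each node. Define operators on $\mathcal V^h$ by

$$
(T_gV)(x)=F_x(g(x);V),\qquad (TV)(x)=\max_{a\in A_x}F_x(a;V). \tag{4.2}
$$

We call $g$ *greedy* for $V$ if $T_gV=TV$. Starting from any $V_0\in\mathcal V^h$, the algorithm repeats two steps.

(i) *Improvement:* choose any policy $g_n$ that is greedy for $V_n$.

(ii) *Evaluation:* solve $V_{n+1}=T_{g_n}V_{n+1}$.

### 4.2. The fixed point and monotone convergence

The operators in (4.2) are monotone contractions with modulus $\beta$, because interpolation and integration both take averages. Thus step (ii) has a unique solution, and $T$ has a unique fixed point $V^h$. For every $W\in\mathcal V^h$, the triangle inequality gives $\|W-V_{n+1}\|\le\|W-T_{g_n}W\|+\beta\|W-V_{n+1}\|$. Hence

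$$
\|W-V_{n+1}\|\le\frac{\|W-T_{g_n}W\|}{1-\beta}. \tag{4.3}
$$

Write $e_n=\|V^h-V_n\|$. For completeness we include the standard proof that $e_n\to0$.

**LEMMA 4.1.** *For all $n\ge1$, we have $e_{n+1}\le\beta e_n$.*

*Proof.* Since $T_{g_n}V_n=TV_n\ge T_{g_{n-1}}V_n=V_n$, the iterates of $T_{g_n}$ starting from $V_n$ increase to $V_{n+1}$. Since $T_{g_n}V^h\le V^h$, those starting from $V^h$ decrease to $V_{n+1}$. Therefore $TV_n\le V_{n+1}\le V^h$, and $e_{n+1}\le\|TV^h-TV_n\|\le\beta e_n$. $\square$

## 5. Convergence properties of the algorithm

Let $U,W\in\mathcal V^h$, and suppose that $b$ maximizes $F_x(\cdot\,;U)$ over $A_x$. For any $y\in A_x$, subtract the nonpositive number $F_x(y;U)-F_x(b;U)$ from $F_x(y;W)-F_x(b;W)$. The returns $v$ cancel, and (4.1) applied to $W-U$ gives

$$
F_x(y;W)-F_x(b;W)\le\beta\,\|W-U\|\,\rho(y,b). \tag{5.1}
$$

All the results below come from this inequality. Under Assumption 2 we set

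$$
C=\frac{\beta^2\kappa^2}{2\eta h^2}.
$$

### 5.1. Global bounds under concavity

**PROPOSITION 5.1.** *Let Assumptions 1 and 2 hold. Let $b$ maximize $F_x(\cdot\,;U)$ over $A_x$, and let $a\in A_x$. If $W(\cdot,z)$ is concave on the segment $[a,b]$ for every $z$, then*

$$
F_x(a;W)-F_x(b;W)\le C\,\|W-U\|^2.
$$

*Proof.* Put $f=F_x(\cdot\,;W)$, $d=|a-b|$, and $M=\beta\kappa\|W-U\|/h$. For $0<t<1$, the point $y=b+t(a-b)$ lies in $A_x$, and

$$
t\,[f(a)-f(b)]+\frac{\eta}{2}\,t(1-t)\,d^2\ \le\ f(y)-f(b)\ \le\ Mtd.
$$

The first inequality is the concavity of $f+\frac\eta2|\cdot|^2$ on $[a,b]$. The second is (5.1) together with (4.1). Dividing by $t$ and letting $t\downarrow0$, we obtain

$$
f(a)-f(b)\le Md-\frac{\eta}{2}d^2\le\frac{M^2}{2\eta}=C\,\|W-U\|^2.\qquad\square \tag{5.2}
$$

The main theorem is now immediate.

**THEOREM 5.2.** *Let Assumptions 1 and 2 hold, and let $V^h(k,z)$ be concave in $k$. Then, for every $V_0$ and every $n\ge0$,*

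$$
\|V^h-V_{n+1}\|\le\frac{\beta^2\kappa^2}{2\eta h^2(1-\beta)}\,\|V^h-V_n\|^2. \tag{5.3}
$$

*Proof.* Apply Proposition 5.1 with $W=V^h$, $U=V_n$, and $b=g_n(x)$, and maximize over $a$. At every node this gives $0\le V^h-T_{g_n}V^h\le Ce_n^2$. Now use (4.3) with $W=V^h$. $\square$

*Remark 5.3.* Thus (1.1) holds with $\widehat N=0$ and $\widehat L=\beta\kappa^2/(2\eta h^2)$, whether or not the optimal actions are grid points. The Lipschitz estimate on which the original proof rests is a by-product. If $g^h$ is greedy for $V^h$ and we take $a=g^h(x)$ in the proof above, the left-hand side of (5.2) is nonnegative. Hence $d\le 2M/\eta$, and

$$
\max_x\rho\big(g^h(x),g_n(x)\big)\le\frac{2\beta\kappa^2}{\eta h^2}\,e_n .
$$

This is Proposition 5.8 of Santos and Rust, now for all $n$. We make no use of it.

Their Theorems 5.6 and 5.7 are global bounds of order 1.5. Both are contained in the next statement, in which the constant $L$ is at most half of theirs.

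**COROLLARY 5.4.** *Let Assumptions 1 and 2 hold, and put $L=(\kappa/h)(\beta/\eta)^{1/2}$.*

(a) *If $V^h$ is concave in $k$, then $e_{n+1}\le\frac{\beta L}{1-\beta}\,e_n^{1.5}$ for all $n\ge0$.*

(b) *If $n\ge1$ and $V_n$ is concave in $k$, then, with $\delta=\|V_n-V_{n-1}\|$,*

$$
\|V_{n+1}-V_n\|\le\frac{\min\{C\delta^2,\ \beta L\delta^{1.5}\}}{1-\beta}.
$$

*Proof.* Let $g$ be greedy for $U$, let $W$ be concave in $k$, and put $r=\|W-U\|$. By (5.1) with $\rho\le2$, and by Proposition 5.1,

$$
0\le TW-T_gW\le\min\{2\beta r,\ Cr^2\}\le(2\beta C)^{1/2}r^{1.5}=\beta Lr^{1.5}.
$$

For (a), take $(W,U,g)=(V^h,V_n,g_n)$. For (b), take $(W,U,g)=(V_n,V_{n-1},g_{n-1})$, and note that $TV_n-T_{g_{n-1}}V_n=T_{g_n}V_n-V_n$. In both cases (4.3) finishes the proof. $\square$

### 5.2. Local bounds without concavity of the fixed point

#### 5.2.1. Quadratic convergence

For $\ell\ge2$, interpolation need not preserve concavity, so the hypothesis on $V^h$ may be hard to check. However, Proposition 5.1 needs concavity only along one segment, and $V^h(\cdot,z)$ is affine on each simplex.

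For a node $x$ and a simplex $S$ of the triangulation of $K$ that meets $A_x$, let

$$
\gamma(x,S)=V^h(x)-\max_{a\in A_x\cap S}F_x(a;V^h)\ \ge 0.
$$

There are finitely many such numbers. Let $\gamma$ be the least positive one, with $\gamma=\infty$ if they all vanish.

**THEOREM 5.5.** *Under Assumptions 1 and 2 alone, (5.3) holds whenever $2\beta e_n<\gamma$. In particular, for every $V_0$ it holds for all sufficiently large $n$.*

*Proof.* Fix a node $x$, and let $S$ be a simplex containing $b=g_n(x)$. By (5.1) with $\rho\le 2$,

$$
\gamma(x,S)\le V^h(x)-F_x(b;V^h)\le2\beta e_n<\gamma.
$$

Hence $\gamma(x,S)=0$, and some $a\in A_x\cap S$ satisfies $F_x(a;V^h)=V^h(x)$. As $V^h(\cdot,z)$ is affine on $[a,b]\subset S$, Proposition 5.1 gives $0\le V^h(x)-(T_{g_n}V^h)(x)\le Ce_n^2$. Now (4.3) yields (5.3). The last assertion follows from Lemma 4.1. $\square$

#### 5.2.2. Superlinear convergence

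Finally we drop Assumptions 1 and 2, and recover Theorem 5.12 of Santos and Rust.

**THEOREM 5.6.** *Under the standing hypotheses of section 3, there are numbers $\epsilon_n\to0$ such that $e_{n+1}\le\frac{\beta}{1-\beta}\,\epsilon_ne_n$.*

*Proof.* Let $G_x$ be the compact set of maximizers of $F_x(\cdot\,;V^h)$ over $A_x$, and put

$$
\epsilon_n=\max_x\ \min_{a\in G_x}\rho(a,g_n(x)).
$$

By (5.1), at every node

$$
0\le V^h(x)-F_x(g_n(x);V^h)\le\beta\epsilon_ne_n,
$$

so (4.3) gives the stated inequality. Since $\epsilon_n\le2$ and $e_n\to0$, the same display shows that every cluster point of $\{g_n(x)\}$ belongs to $G_x$. The sets $A_x$ are compact and finite in number, and $\rho$ is continuous. Therefore $\epsilon_n\to0$. $\square$

This proof uses only the continuity of the weights $\lambda_j$, so it remains valid if the triangulated set $K$ is not convex.

## 6. An example

We show that the constant in Theorem 5.2 cannot be lowered in general. Let $K=[0,1]$, let $Z$ be a single point, and take

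$$
A(k)=K,\qquad v(k,a)=-\frac{\eta}{2}\Big(a-\frac12\Big)^2.
$$

Use the uniform grid with $h=1/N$ and $N$ odd, so that $\kappa=2$ and $\frac12$ is the midpoint of a cell. Assumptions 1 and 2 hold, and $V^h=0$.

Fix $0<\varepsilon\le\eta h^2/(4\beta)$. Let $V_0$ equal $-\varepsilon$ at the nodes to the left of $\frac12$, and $\varepsilon$ at those to the right. Write $u=a-\frac12$. Then $V_0(a)<0$ for $u<0$, while $V_0(a)=\min\{2\varepsilon u/h,\ \varepsilon\}$ for $u\ge0$. Hence the greedy action at every node is given by $u=2\beta\varepsilon/(\eta h)\le h/2$. The value of this policy is the constant function $V_1=-\eta u^2/(2(1-\beta))$, and so

$$
\|V^h-V_1\|=\frac{2\beta^2\varepsilon^2}{\eta h^2(1-\beta)}=\frac{\beta^2\kappa^2}{2\eta h^2(1-\beta)}\,\|V^h-V_0\|^2.
$$

Thus (5.3) is an equality at $n=0$, for arbitrarily fine grids and arbitrarily small initial errors. The example concerns the bound for a single step. Here $V_2=V^h$, so it says nothing about the best constant as $n\to\infty$.

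## 7. Concluding remarks

With convex constraints and a strongly concave return function, the quadratic convergence of policy iteration rests on two facts. A greedy action loses at most a constant times the square of the current error, and policy evaluation magnifies that loss by at most $1/(1-\beta)$. The first fact holds at every iteration if $V^h$ is concave, and from some iteration onward otherwise.

These results do not remove the dependence on the grid stressed by Santos and Rust. Inequality (5.3) guarantees a reduction of the error only once $e_n<(1-\beta)/C$, and this threshold is of order $h^2$ on regular grids. Without concavity of $V^h$, the start of the quadratic phase also depends on $\gamma$, for which we give no lower bound. Whether the number of iterations must grow as the grid is refined is a separate question, which the present argument leaves open.
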